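# On the convergence rate in the central limit theorem for LENQD random variables: two counterexamples and a short proof of the corrected bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Alem, Guessoum, Tatachak and Sadki stated a Berry–Esseen bound of order $n^{-1/9}$ for bounded, linearly extended negative quadrant dependent (LENQD) random variables (rv's). We show that their statement is false. The central limit theorem itself can fail for every dominating constant $M>1$, even for stationary uncorrelated sequences. It can also fail for $M=1$, because the covariance condition involves only the first variable. We then prove the bound for $M=1$ under the uniform version of that condition, and for any $M$ if Newman's inequality is also assumed. The proof consists of one telescoping sum and the smoothing inequality, and it gives $O(n^{-\beta})$ for every $\beta<1/6$.

**MSC2020:** 60F05, 60E15.

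## 1 Introduction

### 1.1 Brief overview

The central limit theorem (CLT) justifies a normal approximation at a given sample size only when its error can be estimated. For independent, identically distributed rv's with a third moment, Berry ([2], 1941) and Esseen ([5], 1942) bounded this error by $O(n^{-1/2})$.

Under positive or negative dependence, the usual starting point is the characteristic function inequality of Newman ([11], 1980; [12], 1984). Rates for associated rv's were obtained by Wood ([18], 1983), Birkel ([3], 1988) and Sreehari ([15], 2017). Louhichi ([10], 2001) treated polynomially decaying covariances with the Lindeberg method of Rio ([14], 1996). Wang and Zhang ([16], 2006) considered linearly negative quadrant dependent (LNQD) rv's. For negatively associated (NA) rv's, Yang et al. ([19], 2011) obtained the rate $O(n^{-1/9})$, and Wiroonsri ([17], 2017) gave Wasserstein bounds by Stein's method. El Alem et al. ([4], 2025) announced the rate $O(n^{-1/9})$ for the larger class of LENQD rv's.

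### 1.2 Concept of LENQD rv's

This class is due to Li et al. ([9], 2023).

**Definition 1.1.** A pair $(U,W)$ is *extended negative quadrant dependent* (ENQD) with constant $M\ge1$ if
$$P(U\in I,\ W\in J)\le M\,P(U\in I)\,P(W\in J)\tag{1.1}$$
whenever $I=(-\infty,x]$ and $J=(-\infty,y]$, or $I=(x,\infty)$ and $J=(y,\infty)$.

**Definition 1.2.** A sequence $\{X_n,n\ge1\}$ is *LENQD* with constant $M$ if $\big(\sum_{j\in A}r_jX_j,\ \sum_{j\in A'}r_jX_j\big)$ is ENQD with constant $M$ for all disjoint finite sets $A,A'$ and all coefficients $r_j$ of one sign.

The case $M=1$ is LNQD. A family is NA if bounded, coordinatewise nondecreasing functions of disjoint finite sets of its members have nonpositive covariance. Taking indicators shows that NA implies LNQD.

Our aim is a simpler proof of the main theorem of [4]. **That theorem cannot be proved at its stated strength, because it is false.** We identify two missing hypotheses, show that neither can be omitted, and prove the corrected statement with a better rate.

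Section 2 states the results and Section 3 constructs the examples. Section 4 contains three lemmas, and Section 5 contains the proofs.

Below, $[x]$ is the integer part of $x$ and $\mathbb I$ denotes an indicator. The letter $C$ and the constants in $O(\cdot)$ may depend on the law of the sequence and on $\delta$, but never on the indices, the block length $p$ or the frequency $s$.

## 2 Main results

Write $S_0=0$, $S_n=X_1+\dots+X_n$ and $V_n^2=\operatorname{Var}(S_n)$. With $\Phi$ the standard normal distribution function, put
$$\Delta_n=\sup_{y\in\mathbb R}|P(S_n/V_n\le y)-\Phi(y)|.$$
The hypotheses of [4] are:

- **(C1)** $\sum_{j\ge q}|\operatorname{Cov}(X_1,X_j)|=O(q^{-\delta})$ as $q\to\infty$, for some $\delta\ge1$.
- **(C2)** $\liminf_{n\to\infty}V_n^2/n>0$.

**Statement 2.1** ([4, Theorem 2.1]). *Every centered, uniformly bounded LENQD sequence satisfying (C1) and (C2) has $\Delta_n=O(n^{-1/9})$.*

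Our first result refutes this in two ways.

**Theorem 2.2.**

*(a) For every $M>1$ there is a strictly stationary, centered, uncorrelated sequence with $|X_n|\le1$ that is LENQD with constant $M$, satisfies (C1) and (C2), and has $\Delta_n\ge(M-1)/(2M)$ for all $n$.*

*(b) There is a centered sequence with $|X_n|=1$ that is NA, hence LENQD with $M=1$, satisfies (C1) and (C2), and has $\limsup_n\Delta_n>0$.*

**Remark 2.3.** The two parts correspond to two steps of the proof in [4]. That proof applies Newman's inequality for arbitrary $M$ ([4, Lemma 4.3]), which Example 3.1 below shows to be invalid. It also bounds the covariances of every $X_k$ by those of $X_1$, although stationarity is not assumed.

We therefore state both properties as conditions.

- **(C1′)** There are $K<\infty$ and $\delta>0$ such that $\sum_{j\ge k+q}|\operatorname{Cov}(X_k,X_j)|\le Kq^{-\delta}$ for all $k,q\ge1$.
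- **(C3)** There is $K'<\infty$ such that, for all real $s$ and all $0\le l<m\le n$, the sums $B=S_m-S_l$ and $R=S_n-S_m$ satisfy
$$\big|Ee^{is(B+R)}-Ee^{isB}\,Ee^{isR}\big|\le K's^2|\operatorname{Cov}(B,R)|.$$

For weakly stationary sequences, (C1) is equivalent to (C1′) with $\delta\ge1$. For $M=1$, condition (C3) holds automatically, by Lemma 4.2.

**Theorem 2.4.** *Let $\{X_n,n\ge1\}$ be centered, with $|X_n|\le c<\infty$, and assume (C1′) and (C2). Suppose that the sequence is LENQD with $M=1$ or, more generally, that it satisfies (C3). If $0<\delta<1$, then*
$$\Delta_n=O\big(n^{-\delta/(2+4\delta)}\big).$$
*If $\delta\ge1$, then $\Delta_n=O(n^{-\beta})$ for each fixed $\beta<1/6$. In particular, $\Delta_n=O(n^{-1/9})$ whenever $\delta\ge2/5$.*

**Remark 2.5** (Discussion).

- The sequence in Theorem 2.2(a) satisfies (C1′) and (C2), so (C3) cannot be replaced by the LENQD property for any $M>1$. The sequence in (b) satisfies (C2) and (C3), so (C1′) cannot be replaced by (C1).
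- The blocking proofs in [4] and [15] discard some blocks, pass to independent copies of the others, apply moment bounds and a Berry–Esseen estimate to the copies, and finally correct the variance. Our proof has none of these steps. The only result it quotes is Esseen's smoothing inequality.
- The closest method is that of Rio [14] and Louhichi [10]. From it we take the idea of replacing summands by Gaussian terms that match the increments of the variance, so that the Gaussian part already built damps later errors. Bardet et al. ([1], 2008) give a dependent Lindeberg argument for characteristic functions. Here we replace whole blocks and choose their length from the frequency. A single covariance then controls the dependence at each step.
- The exponent is not claimed to be optimal. Faster rates under related assumptions can be found in [3], [10] and [15].

## 3 Two examples

**Example 3.1.** Fix $M>1$ and put $\rho=1/M$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. Let $\xi$ be independent of them, with $P(\xi=1)=\rho$ and $P(\xi=0)=1-\rho$. Set
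$$X_n=\xi\varepsilon_n.$$
A common random scale is a classical way to produce uncorrelated rv's without a normal limit. We show in Section 5.1 that the LENQD condition permits it. Note that $\operatorname{Cov}(X_1,X_2)=0$, whereas
$$Ee^{is(X_1+X_2)}-Ee^{isX_1}Ee^{isX_2}=\rho(1-\rho)(1-\cos s)^2.$$
This contradicts [4, Lemma 4.3], according to which the left side would vanish.

**Example 3.2.** For $r\ge1$, let $Y^{(r)}$ be uniformly distributed on
$$\Big\{y\in\{-1,1\}^{4^r}:\ \Big|\sum_jy_j\Big|\le2^r\Big\}.$$
Take these vectors independent. Let $X_1,X_2,\dots$ list the coordinates of $Y^{(1)}$, then those of $Y^{(2)}$, and so on.

## 4 Some useful lemmas

**Lemma 4.1** (Esseen's smoothing inequality; Feller ([6], 1971), Section XVI.3, Lemma 2). *For every centered rv $W$ and every $T>0$,*
$$\sup_y|P(W\le y)-\Phi(y)|\le\frac1\pi\int_{-T}^{T}\big|Ee^{itW}-e^{-t^2/2}\big|\frac{dt}{|t|}+\frac{24}{\pi\sqrt{2\pi}\,T}.$$

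The next lemma is Newman's inequality for two variables. We include its standard proof through Hoeffding's identity (see Lehmann ([8], 1966)).

**Lemma 4.2** (Newman ([12], 1984)). *If $U,W$ are bounded and ENQD with $M=1$, then for all real $s$,*
$$\big|Ee^{is(U+W)}-Ee^{isU}Ee^{isW}\big|\le s^2|\operatorname{Cov}(U,W)|.$$

*Proof.* Let $|U|,|W|\le L$, and put $H(x,y)=P(U>x,W>y)-P(U>x)P(W>y)$. A continuously differentiable complex function $f$ satisfies $f(U)=f(-L)+\int_{-L}^Lf'(x)\mathbb I(U>x)\,dx$, and likewise for $W$. By Fubini's theorem,
$$E[f(U)f(W)]-Ef(U)\,Ef(W)=\iint_{[-L,L]^2}f'(x)f'(y)H(x,y)\,dx\,dy.$$
Since $H\le0$, the choice $f(x)=x$ gives $\iint|H|=|\operatorname{Cov}(U,W)|$. Now take $f(x)=e^{isx}$. ∎

**Lemma 4.3.** *Let the $X_j$ be centered with $|X_j|\le c$, and assume (C1′) with $0<\delta<1$. If $0\le l<m\le n$ and $m-l\le p$, then $B=S_m-S_l$ satisfies*
$$|\operatorname{Cov}(B,S_n-S_m)|\le Cp^{1-\delta},\qquad EB^2\le Cp,\qquad E|B|^3\le Cp^2.$$

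*Proof.* Apply (C1′) to each $k\in\{l+1,\dots,m\}$ with $q=m+1-k$. This bounds the covariance by $K\sum_{q\le p}q^{-\delta}\le Cp^{1-\delta}$. Applying it with $q=1$ gives $EB^2\le(c^2+2K)p$. Finally, $|B|^3\le cpB^2$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 2.2

*Part (a).* The sequence of Example 3.1 is strictly stationary, centered and uncorrelated, and $V_n^2=\rho n$. Thus (C1), (C1′) and (C2) hold. The law of $S_n/V_n$ has an atom of mass at least $1-\rho$ at zero. Since $\Phi$ is continuous, $\Delta_n\ge(1-\rho)/2=(M-1)/(2M)$.

It remains to check (1.1). Two linear combinations over disjoint index sets have the form $U=\xi U'$ and $W=\xi W'$, where $\xi,U',W'$ are independent and $U',W'$ are symmetric. For half-lines $I,J$, put $a=P(U'\in I)$ and $b=P(W'\in J)$.

If $0\notin I\cap J$, then
$$P(U\in I,W\in J)=\rho ab=M(\rho a)(\rho b)\le M\,P(U\in I)P(W\in J).$$
If $0\in I\cap J$, then $a,b\ge1/2$ by symmetry, and
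$$\begin{aligned}M\,P(U\in I)P(W\in J)&=\rho^{-1}(\rho a+1-\rho)(\rho b+1-\rho)\\&\ge\rho ab+(1-\rho)(a+b)\\&\ge\rho ab+1-\rho=P(U\in I,W\in J).\end{aligned}$$
So the sequence is LENQD with constant $M$.

*Part (b).* The sequence of Example 3.2 is centered by symmetry. It satisfies (C1), because $X_1$ is independent of $X_j$ for $j>4$.

We first show that each $Y=Y^{(r)}$ is NA. This is a case of the results of Pemantle ([13], 2000) on exchangeable measures, but a direct argument is short. Put $N=4^r$. Let $f$ and $g$ be nondecreasing functions of the coordinates in a set $A$ and in its complement, respectively. Let $T$ and $T'$ be the sums of these two groups of coordinates.

Given $(T,T')$, the two groups are independent, and each is uniform subject to its sum. Hence $\operatorname{Cov}(f,g)=\operatorname{Cov}(F(T),G(T'))$, where $F$ and $G$ are the averages of $f$ and $g$ over sign vectors with a prescribed sum. Both $F$ and $G$ are nondecreasing. Indeed, changing a uniformly chosen $-1$ to $+1$ turns a uniform vector of sum $t$ into a uniform vector of sum $t+2$.

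Given $T=t$, the law of $T'$ is that of a sum of independent fair signs conditioned to lie in $[-2^r-t,\,2^r-t]$. This interval moves left as $t$ increases, so $E[G(T')\mid T=t]$ is nonincreasing in $t$. A nondecreasing and a nonincreasing function of one rv have nonpositive covariance, so $\operatorname{Cov}(f,g)\le0$. Thus $Y$ is NA. A union of independent NA families is NA (Joag-Dev and Proschan ([7], 1983)), so the whole sequence is NA.

Next we check (C2). The numbers $\kappa_r=N^{-1}\operatorname{Var}(Y_1+\dots+Y_N)$ are positive. By the de Moivre–Laplace theorem they converge to $E[Z^2\mid|Z|\le1]>0$, where $Z$ is standard normal. Hence $\kappa=\inf_r\kappa_r>0$. Distinct coordinates of $Y$ have a common covariance $\gamma\le0$, so for $k\le N$,
$$\operatorname{Var}(Y_1+\dots+Y_k)=k\big(1+(k-1)\gamma\big)\ge k\big(1+(N-1)\gamma\big)=k\kappa_r.$$
Adding over the independent vectors gives $V_n^2\ge\kappa n$ for all $n$.

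Finally, for $n=4+\dots+4^r$ we have $|S_n|\le2+\dots+2^r\le2\sqrt n$. Therefore $\Delta_n\ge1-\Phi(2/\sqrt\kappa)>0$ for all these $n$. ∎

### 5.2 Proof of Theorem 2.4

By Lemma 4.2, we may assume (C3). Condition (C1′) remains true when $\delta$ is decreased, and $\delta/(2+4\delta)\to1/6$ as $\delta\uparrow1$. So it suffices to treat $0<\delta<1$. Put $\alpha=\delta/(1+\delta)$. We shall prove that
$$\big|Ee^{isS_n}-e^{-s^2V_n^2/2}\big|\le C|s|^{\alpha}\qquad(n\ge1,\ 0<|s|\le1).\tag{5.1}$$

Fix $n$ and $s$. For $0\le l\le n$, define
$$R_l=S_n-S_l,\qquad v_l=V_n^2-ER_l^2,\qquad h_l=e^{-s^2v_l/2}\,Ee^{isR_l}.$$
The left side of (5.1) is $|h_0-h_n|$. By (C2) and Lemma 4.3 applied to $B=S_l$, there is $a>0$, independent of $l$ and $n$, such that
$$v_l=V_l^2+2\operatorname{Cov}(S_l,R_l)\ge V_l^2-Cl^{1-\delta}\ge2al-C.\tag{5.2}$$

Choose the block length $p=[\,|s|^{-1/(1+\delta)}]\ge1$. Then
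$$s^2p\le1,\qquad s^4p^2\le|s|^3p^2\le s^2p^{1-\delta},\qquad p^{-\delta}\le2|s|^\alpha.\tag{5.3}$$
For $l<n$, let $m=\min(l+p,n)$ and $B=S_m-S_l$. Since $R_l=B+R_m$, Lemma 4.3 gives
$$D:=v_m-v_l=EB^2+2\operatorname{Cov}(B,R_m)=EB^2+O(p^{1-\delta}).$$
In particular $|D|\le Cp$, so $s^2|D|\le C$. Taylor's formula and Lemma 4.3 yield
$$Ee^{isB}=1-\tfrac12s^2EB^2+O(|s|^3p^2),\qquad e^{-s^2D/2}=1-\tfrac12s^2D+O(s^4p^2).$$
By (5.3), these two quantities differ by $O(s^2p^{1-\delta})$. Using (C3) and Lemma 4.3 for the first term on the right, we obtain
$$e^{s^2v_l/2}|h_l-h_m|\le\big|Ee^{is(B+R_m)}-Ee^{isB}Ee^{isR_m}\big|+\big|Ee^{isB}-e^{-s^2D/2}\big|\le Cs^2p^{1-\delta}.$$

Now add the differences $h_l-h_m$ over $l=0,p,2p,\dots$ with $l<n$. By (5.2) and (5.3),
$$|h_0-h_n|\le Cs^2p^{1-\delta}\sum_{j\ge0}e^{-as^2pj}\le Cs^2p^{1-\delta}\Big(1+\frac1{as^2p}\Big)\le Cp^{-\delta}\le C|s|^\alpha.$$
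This proves (5.1).

For large $n$ and $0<\tau\le1$, apply Lemma 4.1 to $W=S_n/V_n$ with $T=\tau V_n$, and substitute $t=sV_n$. By (5.1) and (C2),
$$\Delta_n\le C\int_0^\tau s^{\alpha-1}\,ds+\frac{C}{\tau V_n}\le C\Big(\tau^\alpha+\frac1{\tau\sqrt n}\Big).$$
For $\tau=n^{-(1+\delta)/(2+4\delta)}$, both terms in the parentheses equal $n^{-\delta/(2+4\delta)}$. When $\delta=2/5$, this is $n^{-1/9}$. ∎

## 6 Conclusion

For any $M>1$, the covariances of an LENQD sequence fail to control its dependence, and the Berry–Esseen theorem stated in [4] does not hold. The wavelet results of [4] are deduced from that theorem, so they need separate justification, which we have not attempted. With covariance decay that is uniform in the index, the bound is true for $M=1$ and for every bounded sequence obeying (C3). In that setting, one telescoping sum gives a rate faster than the announced $n^{-1/9}$.
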